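\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\Upd}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title[A Backward Stable Representation for the Broyden Class]{A Backward Stable Spectral Representation for the Full Broyden Class of Quasi-Newton Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a backward stable algorithm for the spectral decomposition of an $n\times n$ matrix generated from a nonzero multiple of the identity by $m$ updates in the full Broyden class. The parameters are arbitrary, rank-one and rank-two updates may be mixed, and nothing is assumed about curvature, denominators or conditioning. The algorithm performs $O(nm^2)$ operations in working precision $u$ and uses doubled precision on matrices of order at most $2m$. Barring overflow and underflow, its output is the spectral decomposition, with eigenvectors stored to working accuracy, of a matrix generated with the same parameters from nearby pairs and a nearby initial matrix. The relative perturbations are $O((nm+m^{5/2})u)$ whenever this quantity is small. Stable solvers for linear systems and trust-region subproblems follow. We also prove that the compact representation is not backward stable in any fixed precision. For BFGS with well-scaled pairs, relative errors of size $\theta$ in two inner products can produce an eigenvalue at most $-1/10$ after only $\log_2(1/\theta)+3$ updates.
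\end{abstract}

\maketitle

\section{Introduction}

A quasi-Newton method for minimizing $f:\R^n\to\R$ builds approximations to the Hessian from the pairs
\[
s_j=x_{j+1}-x_j\quad\text{and}\quad y_j=\nabla f(x_{j+1})-\nabla f(x_j).
\]
In the Broyden class, $B_{j+1}=\Upd(B_j;s_j,y_j,\phi_j)$, where
\begin{equation}\label{eq:broyden}
\begin{gathered}
\Upd(B;s,y,\phi)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}+\phi\,(s^TBs)\,ww^T,\\
w=\frac{y}{s^Ty}-\frac{Bs}{s^TBs}.
\end{gathered}
\end{equation}
The values $\phi=0$ and $\phi=1$ give the BFGS and DFP updates, and $\phi=s^Ty/(s^Ty-s^TBs)$ gives the symmetric rank-one (SR1) update. Negative values are also of interest \cite{BLN}. A limited-memory method applies only $m\ll n$ updates to $B_0=\gamma I$ and never forms $B_m$.

The usual tool for computing with $B_m$ is the compact representation of Byrd, Nocedal and Schnabel \cite{BNS}. It yields eigenvalues \cite{BGZY,EM15}, solutions of linear systems \cite{EM17} and trust-region steps \cite{BEM} at a cost linear in $n$. DeGuchy, Erway and Marcia \cite{DEM} extended it to arbitrary sequences of parameters, with the aims of solving systems accurately and computing eigenvalues and condition numbers. Their evidence for accuracy consists of experiments on random data. This leaves open whether the computation is stable, and whether any computation can be stable on a class in which every denominator may be arbitrarily small.

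\medskip

In this paper, we answer both questions. Theorem 1 shows that the compact representation is unstable even for BFGS, and that raising the precision only delays the failure. Theorem 2, the main result, shows that a spectral representation of every member of the class with $B_0=\gamma I$, $\gamma\ne0$, can be computed with a backward error that depends only on $n$, $m$ and the precision. The error is a small relative change in each $s_j$, in each $y_j$ and in $B_0$. The parameters are not changed, and SR1 updates remain SR1 updates. For an error of the order of the unit roundoff, the operations on small matrices are done in doubled precision. For BFGS, working precision is enough if the angles between $s_j$ and $y_j$ stay away from $90^\circ$ (Corollary 1).

Rounding errors in quasi-Newton updates have mostly been studied through factorizations of positive-definite matrices; see Gill and Murray \cite{GM}, Fletcher and Powell \cite{FP}, and Powell \cite{Pow}. Stability results for solvers of Sherman--Morrison--Woodbury type \cite{Yip}, including one for shifted limited-memory BFGS systems \cite{EJM}, place conditions on the matrices or the pairs. Elzayyadi and Tabeart \cite{ET} analyze the errors made in applying a spectral limited-memory preconditioner. We know of no earlier backward error bound for a whole sequence of Broyden updates that is free of conditions on the data.

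The proof uses two known ideas. The first is to express errors as congruences $B\mapsto P^TBP$ with $P$ near $I$, as is done in work on high relative accuracy \cite{DGESVD,EI}. The second is the method of Gu and Eisenstat \cite{GE} for rank-one modifications of a diagonal matrix. Extra precision has also been used for that problem \cite{JSB,ST}. Our contribution is an arrangement of the update \eqref{eq:broyden} in which every rounding error is either a small congruence or a small change of the pair. Congruences commute with all later updates, so these errors add instead of being amplified.

The paper has six sections. Section 2 reviews the compact representation and proves its instability. Section 3 presents the algorithm and the main theorem. Eigenvalues, linear systems and trust-region subproblems are treated in Section 4. Section 5 works out an example in IEEE arithmetic, and Section 6 concludes.

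\subsection{Notation and assumptions}
Throughout, $n\ge2$, the pairs are indexed by $0\le j<m$, and $l=\min\{n,2m\}$. All norms are 2-norms. We write $X\oplus Y$ for a block diagonal matrix, $(1;h)$ for the column vector $(1,h^T)^T$, and $e_i$ for a coordinate vector. Each $\phi_j$ is either a real number or the label SR1. The label stands for the SR1 value of the matrix and pair to which the update is applied. An update is \emph{well defined} if its denominators are nonzero.

We use the standard model of floating-point arithmetic \cite{Hig}. Comparisons are exact, overflow and underflow do not occur, and each of $+,-,\times,/,\sqrt{\ }$ has relative error at most the unit roundoff. The unit roundoff is $u$ in \emph{working precision} and $\eta\le u$ in \emph{extended precision}, whose numbers include the working numbers. By doubled precision we mean $\eta\le u^2$, as holds for IEEE double and quadruple precision. The number of bits in an extended number is $W$. All constants in $O(\cdot)$ are absolute, and ``sufficiently small'' means smaller than an absolute constant.

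To \emph{raise} $t$ to $\tau>0$ means to replace $t$ by $\pm\tau$ if $|t|<\tau$, keeping its sign and treating zero as positive. To \emph{separate} a nonsingular diagonal matrix of order at most $l$ means to make its entries distinct by relative changes of size $O(l\eta)$. This can be done by sorting them by modulus and multiplying the $i$th by $1+8i\eta$.

\section{Rounding errors in the compact representation}

Let $S$ and $Y$ have columns $s_j$ and $y_j$. Let $L_m$ and $D_m$ be the strictly lower triangular and diagonal parts of $S^TY$. For BFGS with $B_0=I$, the representations in \cite{BNS} and \cite{DEM} both reduce to
\begin{equation}\label{eq:compact}
B_m=I-\Psi K^{-1}\Psi^T,\qquad \Psi=(S\ \ Y),\qquad
K=\begin{pmatrix}S^TS&L_m\\ L_m^T&-D_m\end{pmatrix}.
\end{equation}
The entries of $K$ are inner products and must be rounded. This alone can destroy the result, even if every later operation is exact.

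\head{Theorem 1.} \textsl{Let $n\ge2$ and $0<\theta\le1/100$. There are $m\le\log_2(1/\theta)+3$ pairs with $\|s_j\|=s_j^Ty_j=1$ and $\|y_j\|\le\sqrt5$, and an index $N$, with the following properties. The BFGS matrix satisfies $\|B_m\|\le9/4$. If the entries $s_N^Ts_N$ and $-s_N^Ty_N$ of $K$ are multiplied by $1-\theta$, then $K$ remains nonsingular, and \eqref{eq:compact} gives a matrix $B_m'$ with an eigenvalue at most $-1/10$.}

\textsl{Consequently, $\|B_m'-\widetilde B_m\|\ge1/10$ for every BFGS matrix $\widetilde B_m$ obtained from a positive-definite initial matrix after changing each $s_j$ and each $y_j$ by at most one fifth of its norm.}

\head{Proof.} The right side of \eqref{eq:compact} is the Schur complement of $K$ in
\[
\begin{pmatrix}S^TBS&L_m&S^TB\\ L_m^T&-D_m&Y^T\\ BS&Y&B\end{pmatrix},\qquad B=I.
\]
Eliminate the two rows and columns belonging to the first pair. The pivots are $s_0^TBs_0$ and $-s_0^Ty_0$. What remains has the same form in the other pairs, with $B$ replaced by its BFGS update. Hence, if $\|s_N\|=s_N^Ty_N=1$, the stated change in $K$ subtracts $\theta$ from the two denominators of update $N$. All other updates are exact BFGS updates, provided their pivots are nonzero.

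Fix $a\ge2$ and $N$ with $a^{2N-2}\theta\ge1$. Let $s_j=e_1$ for even $j$ and $s_j=e_2$ for odd $j$, and set
\begin{equation}\label{eq:pairs}
y_j=s_j+a_js_{j+1},\qquad
a_j=\begin{cases}a&\text{if }j<N,\\ -1/a&\text{if }j\ge N.\end{cases}
\end{equation}
Only the leading $2\times2$ block changes, so we work with that block. Substitution in \eqref{eq:broyden} shows that, for $j\ge1$,
\begin{equation}\label{eq:xi}
B_j=y_{j-1}y_{j-1}^T+\xi_j^{-1}s_js_j^T,\qquad \xi_{j+1}=a_{j-1}^2\xi_j+1,
\end{equation}
with $\xi_1=1$. The pivot $s_j^TB_js_j$ equals $\xi_{j+1}/\xi_j$. In particular, $\xi_j\ge1$ and $\|B_j\|\le9/4$ for $j>N$. Also, $\delta=1/\xi_{N+1}$ satisfies $\delta\le a^{-2N}\le\theta/a^2$.

Put $b=s_N^TB_Ns_N\in[a^2,a^2+1]$ and $p=B_Ns_N/b=s_N+(a/b)s_{N+1}$. The perturbed update gives
\[
B'_{N+1}=\delta s_{N+1}s_{N+1}^T-\kappa pp^T+\beta y_Ny_N^T,\qquad
\kappa=\frac{b\theta}{b-\theta},\quad \beta=\frac1{1-\theta}.
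\]
We have $\theta\le\kappa\le1.01\theta$ and $4/5\le a^2/b\le1$. Therefore
\begin{align*}
-\det B'_{N+1}&=\beta\kappa\Big(\frac ab+\frac1a\Big)^2-\delta(\beta-\kappa)
\ \in\ \frac{\beta\theta}{a^2}\,[2.24,\,4.04],\\
s_{N+1}^TB'_{N+1}s_{N+1}&=\frac{\beta}{a^2}+\delta-\frac{\kappa a^2}{b^2}
\ \in\ \frac{\beta}{a^2}\,[0.98,\,1.01].
\end{align*}
The next update restores the form \eqref{eq:xi}, with $\xi'_{N+2}=s_{N+1}^TB'_{N+1}s_{N+1}/\det B'_{N+1}$. Thus, as long as the $\xi'_j$ are nonzero,
\begin{equation}\label{eq:xiprime}
\frac1{5\theta}\le-\xi'_{N+2}\le\frac1{2\theta},\qquad
\xi'_{j+1}=\frac{\xi'_j}{a^2}+1\quad(j\ge N+2).
\end{equation}
The vector $s_j+s_{j-1}/a$ is orthogonal to $y_{j-1}$, and its Rayleigh quotient gives
\begin{equation}\label{eq:rayleigh}
\lambda_{\min}(B'_j)\le\frac1{(1+a^{-2})\,\xi'_j}.
\end{equation}

Now take $a=2$, $q=\lceil\log_4(1/\theta)\rceil$ and $N=q+1$. Then $-4^q/2\le\xi'_{N+2}\le-20$. While $\xi'_j<-8$, we have $\xi'_{j+1}<-1$ and $|\xi'_{j+1}|<|\xi'_j|/4$. So $-8\le\xi'_m<-1$ for some $m\le N+q\le\log_2(1/\theta)+3$, and no pivot up to that point vanishes. By \eqref{eq:rayleigh}, $\lambda_{\min}(B'_m)\le-1/10$.

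Finally, the angle between the two vectors of a perturbed pair is at most $\arctan2+2\arcsin(1/5)<\pi/2$. Hence $\widetilde B_m$ is positive definite, which proves the last assertion. $\square$

\medskip

Interchanging $s_j$ and $y_j$ gives the same failure for the compact representation of the inverse of a DFP matrix. Note also that $\|B'_{N+1}-B_{N+1}\|=O(\theta)$ in the proof. A small additive error in each update therefore does not imply stability of the sequence.

\section{A stable representation for the full Broyden class}

We first record two algebraic facts. We then analyze a rank-one modification, a single Broyden update, and the whole sequence.

\head{Lemma 1.} \textsl{For nonsingular $P$,}
\[
\Upd(P^TBP;s,y,\phi)=P^T\,\Upd(B;Ps,P^{-T}y,\phi)\,P,
\]
\textsl{and either side is well defined if the other is. Multiplying $s$ and $y$ by a common nonzero scalar does not change an update. Both statements include $\phi=\mathrm{SR1}$.}

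\head{Proof.} This is the classical affine invariance of the class. The scalars $s^Ty$ and $s^TP^TBPs$, and hence the SR1 parameter, are the same on both sides. Each vector in the update on the left is $P^T$ times its counterpart on the right. Every term of \eqref{eq:broyden} is homogeneous of degree zero in $(s,y)$. $\square$

\medskip

The update is especially simple when $s=e_1$. If $b,c\ne0$ and
\begin{equation}\label{eq:before}
B=b\,(1;g)(1;g)^T+(0\oplus M),\qquad y=c\,(1;h),
\end{equation}
then $s^TBs=b$, $s^Ty=c$ and $w=(0;h-g)$. Thus
\begin{equation}\label{eq:after}
\Upd(B;e_1,y,\phi)=c\,(1;h)(1;h)^T+\Big(0\oplus\big(M+\phi b\,(h-g)(h-g)^T\big)\Big).
\end{equation}
For SR1, $\phi b=(1/b-1/c)^{-1}$. The next lemma converts errors in such a form into a congruence. Its bound does not involve the scalar weight or the matrix $M$.

\head{Lemma 2.} \textsl{Let $z=(1;h)$ and $z'$ be vectors in $\R^l$, let $\beta\in\R$, and let $M$ and $T$ be square matrices of order $l-1$. There is a matrix $P$ such that}
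\begin{gather*}
\beta z'z'^T+(0\oplus T^TMT)=P^T\big(\beta zz^T+(0\oplus M)\big)P,\\
\|P-I\|\le\|z'-z\|+\|z\|\,\|T-I\|.
\end{gather*}

\head{Proof.} Write $z'=(\alpha;h')$ and take
\[
P=\begin{pmatrix}\alpha&h'^T-h^TT\\0&T\end{pmatrix}
=I+e_1(z'-z)^T+\begin{pmatrix}-h^T\\ I\end{pmatrix}(T-I)\begin{pmatrix}0&I\end{pmatrix}.
\]
Then $P^Tz=z'$ and $P^T(0\oplus M)P=0\oplus T^TMT$. The second expression for $P$ gives the bound. $\square$

\subsection{Rank-one modifications}
Let $D=\diag(d_j)$ have distinct entries, and let $z$ have no zero entry. For $\sigma\in\R$, consider the secular function \cite{Gol}
\[
F(\mu)=\sigma+\sum_j\frac{z_j^2}{d_j-\mu}.
\]
It has one root between each two consecutive poles, and one more root if $\sigma\ne0$. For each root $\mu_i$ put
\[
N_i=\|(D-\mu_iI)^{-1}z\|,\qquad v_i=(D-\mu_iI)^{-1}z/N_i.
\]
Subtracting the equations $F(\mu_i)=0$ shows that the $v_i$ are orthonormal. Moreover,
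\begin{equation}\label{eq:vectors}
Dv_i=\mu_iv_i+z/N_i,\qquad z^Tv_i=-\sigma/N_i.
\end{equation}
If $\sigma\ne0$, the $(\mu_i,v_i)$ are therefore the eigenpairs of $D+zz^T/\sigma$. If $\sigma=0$, the $v_i$ form a basis of $z^\perp$.

The following lemma adapts the argument of Gu and Eisenstat \cite{GE}. We include the proof because we need the entire backward error to fall on $z$, with none on $D$ or $\sigma$.

\head{Lemma 3.} \textsl{Let $D$ be diagonal of order at most $l$ with distinct entries, let $z\ne0$, and let $\sigma\in\R$, all given in extended precision. Suppose $l^3\eta$ is sufficiently small. There is a procedure $\mathrm{Sec}(D,z,\sigma)$, using $O(l^2W)$ extended operations, with the following property. For some $\tilde z$ without zero entries, with}
\[
\|\tilde z-z\|=O(l^3\eta)\|z\|,
\]
\textsl{the roots $\mu_i$ belonging to $(D,\tilde z,\sigma)$ are nonzero, and the procedure returns $\tilde z$ and the corresponding $\mu_i$, $N_i$ and $v_i$ with relative error $O(l\eta)$ in every entry.}

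\head{Proof.} After negating $D$ and $\sigma$ if necessary and sorting, assume $\sigma\ge0$ and $d_1<\dots<d_q$. Raise every $z_j$ to $c_0l^2\eta\|z\|$, where the absolute constant $c_0$ is chosen below. This changes $z$ by $O(l^3\eta)\|z\|$, and from now on $z$ denotes the new vector. Put $A(\mu)=\sum_jz_j^2/|d_j-\mu|$.

\emph{Finding approximate roots.} A trial point is represented as an unevaluated sum $\mu=d_o+t$, where $d_o$ is a pole and $|t|\le2|d_j-\mu|$ for all $j$. Then $|d_j-d_o|\le3|d_j-\mu|$, so evaluating $(d_j-d_o)-t$ gives $d_j-\mu$ with relative error $O(\eta)$. If $\sigma$ is added last, the computed sign of $F(\mu)$ is the sign of $F(\mu)+O(l\eta)A(\mu)$. A relative change $O(\eta)$ in $t$ changes both $F$ and $A$ by $O(\eta)A$.

For the interval $(d_i,d_{i+1})$, let $t_1$ be its computed half-length. Choose $o=i$ and $t>0$ if the computed $F(d_i+t_1)$ is nonnegative, and $o=i+1$ and $t<0$ otherwise. At
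\[
|t|=t_0=\frac{z_o^2}{2(\sigma+\|z\|^2/t_1)},
\]
the term with pole $d_o$ determines the sign of $F$. At $|t|=t_1$, the function has the opposite sign up to an error $O(l\eta)A$. If $\sigma>0$, the last root is bracketed by taking $o=q$, $t_0=z_q^2/(2\sigma)$ and $t_1=2\|z\|^2/\sigma$.

Bisect $[t_0,t_1]$ at geometric means, using computed signs, until the endpoints have ratio $1+O(\eta)$. This takes $O(W)$ steps. Accept either endpoint. If it gives $d_o+t=0$, change $t$ by a further relative amount $O(\eta)$. In each interval we obtain a nonzero real number $\mu_i=d_o+t$ with
\begin{equation}\label{eq:residual}
|F(\mu_i)|\le\rho A(\mu_i),\qquad \rho=O(l\eta).
\end{equation}
The constant in $\rho$ does not depend on $c_0$. We choose $c_0$ so that $|z_j|\ge l\rho\|z\|$ for all $j$.

\emph{Making the roots exact.} Let $\kappa=\sigma$ if $\sigma>0$ and $\kappa=\|z\|^2$ otherwise. Define $\tilde z_j$, with the sign of $z_j$, by L\"owner's formula
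\begin{equation}\label{eq:lowner}
\tilde z_j^2=\kappa\prod_i(\mu_i-d_j)\Big/\prod_{i\ne j}(d_i-d_j).
\end{equation}
The right side is positive by interlacing. Partial fractions give
\[
\sigma+\sum_j\frac{\tilde z_j^2}{d_j-\mu}=\kappa\,\frac{\prod_i(\mu_i-\mu)}{\prod_j(d_j-\mu)},
\]
so the $\mu_i$ are exactly the roots for $\tilde z$. Each $\mu_i$ is obtained by one addition. The quantities $\tilde z$, $N_i$ and $v_i$ are obtained from accurate differences by products, quotients, square roots and sums of positive terms. All therefore have entrywise relative error $O(l\eta)$.

\emph{Bounding $\tilde z-z$.} Let $\mu_i^0$ be the root of $F$ in the same interval as $\mu_i$. Fix $i$ and put
\[
\alpha_j=|d_j-\mu_i|,\quad \beta_j=|d_j-\mu_i^0|,\quad
\Delta=|\mu_i-\mu_i^0|,\quad G=\sum_j\frac{z_j^2}{\alpha_j\beta_j}.
\]
Then $|F(\mu_i)|=\Delta G$. Since $1/\alpha_j\le(\alpha_j\beta_j)^{-1/2}+\Delta/(\alpha_j\beta_j)$, the Cauchy--Schwarz inequality gives $A(\mu_i)\le\|z\|\sqrt G+\Delta G$. With $\rho\le1/2$, \eqref{eq:residual} yields $\Delta\sqrt G\le2\rho\|z\|$. The logarithmic mean is at least the geometric mean, so
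\[
\Big|\log\frac{\alpha_j}{\beta_j}\Big|\le\frac{\Delta}{\sqrt{\alpha_j\beta_j}}\le\frac{2\rho\|z\|}{|z_j|}.
\]
Formula \eqref{eq:lowner} also holds for $z_j$ and the $\mu_i^0$. Dividing the two formulas gives
\[
|\log(\tilde z_j/z_j)|\le l\rho\|z\|/|z_j|\le1.
\]
Hence $|\tilde z_j-z_j|\le2l\rho\|z\|$, and the result follows. $\square$

\subsection{Computing one update}
Let $\omega$ be a power of two with $\sqrt{l^3\eta}\le\omega<2\sqrt{l^3\eta}$. Algorithm 1 brings a diagonal matrix to the form \eqref{eq:before} and then diagonalizes \eqref{eq:after}. By Lemma 2, the only factors that can amplify errors are $\|g\|$ and $\|h\|$. Steps 1 and 3 make both $O(1/\omega)$ by changing the pair by $O(\omega)$.

\head{Algorithm 1.} Input: a nonsingular diagonal $\Lambda=\diag(\lambda_i)$ of order $l$, nonzero $s,y\in\R^l$, and $\phi$. All operations are in extended precision.
\begin{enumerate}
\item Divide $s$ and $y$ by $\|s\|$. For an index $i$ maximizing $|\lambda_i|$, raise the $i$th entry of $s$ to $\omega$. Put $p=\Lambda s$. Replace $s$ by whichever of $s\pm\omega p/\|p\|$ gives the larger value of $|s^T\Lambda s|$.
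\item Form $D=\Lambda^{-1}$ and separate it. From $\mathrm{Sec}(D,s,0)$ obtain $\tilde s$, $\mu_i$, $N_i$ and $v_i$, and set
\[
U_1=\Big(\frac{\tilde s}{\|\tilde s\|}\ \ v_1\ \cdots\ v_{l-1}\Big),\qquad
b=\frac{\prod_i\mu_i}{\prod_jd_j},\qquad g_i=-\frac{\|\tilde s\|}{\mu_iN_i}.
\]
Form $M=\diag(1/\mu_i)$ and separate it.
\item Form $x=U_1^Ty$ and raise its first entry to $\omega\|x\|$. Compute $c$ and $h$ from $x=c\,(1;h)$.
\item If $\phi$ is a nonzero number, set $\sigma=1/(\phi b)$. For SR1, set $\sigma=1/b-1/c$, replacing a zero result by $\eta/c$. If $\phi=0$ or $h=g$, set $U_2=I$ and $M_+=M$. Otherwise obtain eigenvectors $U_2$ and eigenvalues $M_+$ from $\mathrm{Sec}(M,h-g,\sigma)$, and separate $M_+$.
\item Obtain eigenvectors $U_3$ and eigenvalues $\Lambda_+$ from
\[
\mathrm{Sec}\big(0\oplus M_+,\ (1;U_2^Th),\ 1/c\big).
\]
Return $\Lambda_+$ and the computed product $\widehat U$ of $U_1$, $1\oplus U_2$ and $U_3$.
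\end{enumerate}

\head{Lemma 4.} \textsl{If $\omega$ is sufficiently small, Algorithm 1 runs to completion and $\Lambda_+$ is nonsingular. There are an orthogonal $U$, a matrix $P$, and vectors $s'$ and $y'$ such that}
\[
U\Lambda_+U^T=P^T\,\Upd(\Lambda;s',y',\phi)\,P,
\]
\textsl{where the update is well defined, $\|\widehat U-U\|=O(\omega^2)$, and}
\[
\|P-I\|=O(\omega),\qquad \|s'-s\|=O(\omega)\|s\|,\qquad \|y'-y\|=O(\omega)\|y\|.
\]

\head{Proof.} Write $X\approx Y$ if $X=P^TYP$ with $\|P-I\|=O(\omega)$. This relation is symmetric, is preserved by orthogonal similarity, and may be chained a fixed number of times. It holds for diagonal matrices whose entries agree to relative error $O(\omega)$.

Let $U_1$, $U_2$, $U_3$, $b$, $g$, $M$ and $M_+$ denote the exact quantities belonging to the perturbed vectors of Lemma 3, and mark their stored values with hats. The symbols $D$, $c$, $h$ and $\sigma$ denote stored values. The entrywise relative errors in $\hat b$, $\hat g$, $\widehat M$ and $\widehat M_+$ are $O(\omega^2)$. So are the normwise errors in the computed $U_i$ and in products with them. Thus $U=U_1(1\oplus U_2)U_3$ is orthogonal and $\|\widehat U-U\|=O(\omega^2)$.

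\emph{Steps 1 and 2.} By \eqref{eq:vectors}, the trailing block of $U_1^TDU_1$ is $\diag(\mu_i)$, and the entries below the diagonal in its first column are $\|\tilde s\|/N_i$. The Schur complement of the trailing block is $\det D/\prod_i\mu_i=1/b$. Block inversion gives
\begin{equation}\label{eq:step2}
U_1^TD^{-1}U_1=b\,(1;g)(1;g)^T+(0\oplus M).
\end{equation}

To bound $g$, let $s^\circ$ be the vector in Step 1 just after the entry is raised. Put $p=\Lambda s^\circ$ and $s_\pm=s^\circ\pm\omega p/\|p\|$ exactly. Then $\|p\|\ge\omega\|\Lambda\|$, so $\|\Lambda s_\pm\|\le2\|p\|$. The two numbers $s_\pm^T\Lambda s_\pm$ differ by $4\omega\|p\|$, so one has modulus at least $2\omega\|p\|$.

Suppose $\|v-s_\pm\|=O(\omega^2)$, and let $\Lambda'$ agree entrywise with $\Lambda$ to relative error $O(\omega^2)$. Then
\[
\|\Lambda'v\|\le3\|p\|,\qquad
|v^T\Lambda'v-s_\pm^T\Lambda s_\pm|=O(\omega^2)\|p\|.
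\]
These estimates cover the rounding errors in the comparison of Step 1. They also cover $v=\tilde s$ and $\Lambda'=D^{-1}$. Hence $|\tilde s^TD^{-1}\tilde s|\ge\omega\|p\|$. Since $\|\tilde s\|=1+O(\omega)$, the first column of \eqref{eq:step2} gives
\begin{equation}\label{eq:gbound}
\|(1;g)\|=\frac{\|\tilde s\|\,\|D^{-1}\tilde s\|}{|\tilde s^TD^{-1}\tilde s|}\le\frac4\omega.
\end{equation}

\emph{Steps 3 and 4.} Step 3 ensures that $c\ne0$ and $\|(1;h)\|\le2/\omega$. Suppose first that $\phi\ne0$. Then $\sigma\ne0$, and there are $b^*=\hat b(1+O(\eta))$ and $c^*=c(1+O(\eta))$ for which, exactly,
\[
\sigma=\frac1{\phi b^*}\quad\text{if $\phi$ is a number},\qquad
\sigma=\frac1{b^*}-\frac1{c^*}\quad\text{for SR1}.
\]
In the second case, the error of the subtraction is charged to both terms, and the replacement of a zero result is charged to $c^*$. By Lemma 3 and \eqref{eq:gbound},
\[
U_2M_+U_2^T=\widehat M+\tilde w\tilde w^T/\sigma,\qquad
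\|\tilde w-(h-g)\|=O(\omega^2)(\|h\|+\|g\|)=O(\omega),
\]
where $\tilde w=0$ if $h=\hat g$. If $\phi=0$, take $b^*=\hat b$, $c^*=c$ and $\tilde w=h-g$. In every case, define
\[
g^*=h-\tilde w,\qquad B^*=b^*(1;g^*)(1;g^*)^T+(0\oplus\widehat M),\qquad y^*=c^*(1;h).
\]
By \eqref{eq:after}, the following update is well defined and satisfies
\begin{equation}\label{eq:exactupdate}
\Upd(B^*;e_1,y^*,\phi)=c^*(1;h)(1;h)^T+(0\oplus U_2M_+U_2^T).
\end{equation}
Apply Lemma 2 to \eqref{eq:step2} with $z=(1;g)$, $z'=\sqrt{b^*/b}\,(1;g^*)$ and $T=(\widehat MM^{-1})^{1/2}$. By \eqref{eq:gbound}, both $\|z'-z\|$ and $\|z\|\|T-I\|$ are $O(\omega)$. Therefore
\begin{equation}\label{eq:input}
U_1B^*U_1^T\approx D^{-1}\approx\Lambda.
\end{equation}

\emph{Step 5.} Now put $z=(1;U_2^Th)$, so that $\|z\|\le2/\omega$. By Lemma 3, $\Lambda_+$ is nonsingular and
\[
U_3\Lambda_+U_3^T\approx c^*z'z'^T+(0\oplus\widehat M_+),\qquad
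\|z'-z\|=O(\omega^2)\|z\|=O(\omega).
\]
Here the ratio of $1/c^*$ to the computed $1/c$ has been absorbed in $z'$. Lemma 2, with $T=(\widehat M_+M_+^{-1})^{1/2}$, gives $U_3\Lambda_+U_3^T\approx c^*zz^T+(0\oplus M_+)$. Together with \eqref{eq:exactupdate} and Lemma 1, this yields
\[
U\Lambda_+U^T\approx\Upd(U_1B^*U_1^T;\,U_1e_1,\,U_1y^*,\,\phi).
\]
By \eqref{eq:input}, $U_1B^*U_1^T=E^T\Lambda E$ with $\|E-I\|=O(\omega)$. A second use of Lemma 1 gives
\[
U\Lambda_+U^T\approx\Upd(\Lambda;\,EU_1e_1,\,E^{-T}U_1y^*,\,\phi).
\]
In terms of the original input, $U_1e_1$ and $U_1y^*$ are within relative distance $O(\omega)$ of $s/\|s\|$ and $y/\|s\|$. We may therefore take $s'=\|s\|EU_1e_1$ and $y'=\|s\|E^{-T}U_1y^*$. $\square$

\subsection{The main theorem}
The long vectors enter the computation only through one QR factorization.

\head{Algorithm 2.} Input: $\gamma$ and $(s_j,y_j,\phi_j)$ for $0\le j<m$.
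\begin{enumerate}
\item If $n>2m$, compute in working precision the Householder QR factorization of $(s_0\ y_0\ \cdots\ s_{m-1}\ y_{m-1})$. Keep the $n\times n$ factor $Q$ as a product of reflectors, and call the columns of the triangular factor $\bar s_j,\bar y_j\in\R^l$. If $n\le2m$, set $Q=I$, $\bar s_j=s_j$ and $\bar y_j=y_j$.
\item Set $\Lambda_0=\gamma I_l$ and $\widehat V_0=I_l$. For $j=0,\dots,m-1$, in extended precision, apply Algorithm 1 to $(\Lambda_j,\widehat V_j^T\bar s_j,\widehat V_j^T\bar y_j,\phi_j)$ to obtain $\Lambda_{j+1}$ and $\widehat U$, and set $\widehat V_{j+1}=\widehat V_j\widehat U$.
\item Round $\Lambda_m$ and $\widehat V_m$ to working precision, giving $\Lambda$ and $\widehat V$. Return these and the reflectors.
\end{enumerate}

\head{Theorem 2.} \textsl{Let $\gamma\ne0$, the nonzero vectors $s_j,y_j\in\R^n$, and the parameters $\phi_j$ be given in working precision, where any $\phi_j$ may be the label SR1. Suppose that}
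\[
\varepsilon=nl\,u+m\,l^{3/2}\sqrt\eta
\]
\textsl{is sufficiently small. Then Algorithm 2 runs to completion in $O(nl^2)$ working and $O(ml^2(l+W))$ extended operations. There are vectors $\tilde s_j$ and $\tilde y_j$, a matrix $P$ and an orthogonal matrix $Z$ with the following properties.}
\begin{enumerate}
\item[(a)] \textsl{$\|\tilde s_j-s_j\|=O(\varepsilon)\|s_j\|$, $\|\tilde y_j-y_j\|=O(\varepsilon)\|y_j\|$ and $\|P-I\|=O(\varepsilon)$.}
\item[(b)] \textsl{The matrices $\widetilde B_0=\gamma I$ and $\widetilde B_{j+1}=\Upd(\widetilde B_j;\tilde s_j,\tilde y_j,\phi_j)$ are well defined and nonsingular, and}
\begin{equation}\label{eq:main}
\widehat B:=Z(\Lambda\oplus\gamma I_{n-l})Z^T=P^T\widetilde B_mP.
\end{equation}
\item[(c)] \textsl{The returned factors apply $Z$ or $Z^T$ to a vector $x$ in $O(nl)$ working operations, with error $O(\varepsilon)\|x\|$.}
\end{enumerate}
\textsl{In particular, $\widehat B$ is exactly the matrix generated with parameters $\phi_j$ from the initial matrix $\gamma P^TP$ and the pairs $(P^{-1}\tilde s_j,P^T\tilde y_j)$. If $\eta\le u^2$, then $\varepsilon=O((nm+m^{5/2})u)$.}

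\head{Proof.} We use two standard facts about Householder QR \cite[Lemma 19.3 and Theorem 19.4]{Hig}. There is an exactly orthogonal $Q$ such that $Q(\bar s_j;0)$ and $Q(\bar y_j;0)$ are within relative distance $O(nlu)$ of $s_j$ and $y_j$. Also, the stored reflectors apply $Q$ or $Q^T$ to $x$ with error $O(nlu)\|x\|$. Neither fact needs a rank assumption.

Let $V_j$ be the product of the first $j$ orthogonal matrices supplied by Lemma 4. Then $\|\widehat V_j-V_j\|=O(j\omega^2)$. Since $m\omega\le2\varepsilon$, the vectors passed to Algorithm 1 are nonzero, and Lemma 4 applies at every step.

We construct by induction matrices $C_j$ and $P_j$ of order $l$ with
\begin{equation}\label{eq:induction}
V_j\Lambda_jV_j^T=P_j^TC_jP_j,
\end{equation}
starting from $C_0=\gamma I$ and $P_0=I$. At step $j$, let $P'$, $s'$ and $y'$ be given by Lemma 4, and define
\[
P_{j+1}=P_jV_jP'V_j^T,\qquad s_j^*=P_jV_js',\qquad y_j^*=P_j^{-T}V_jy'.
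\]
With $E=V_jP'V_j^T$, Lemmas 4 and 1 give
\begin{align*}
V_{j+1}\Lambda_{j+1}V_{j+1}^T
&=E^T\,\Upd(P_j^TC_jP_j;V_js',V_jy',\phi_j)\,E\\
&=P_{j+1}^T\,\Upd(C_j;s_j^*,y_j^*,\phi_j)\,P_{j+1}.
\end{align*}
So \eqref{eq:induction} holds at $j+1$ with $C_{j+1}=\Upd(C_j;s_j^*,y_j^*,\phi_j)$. This update is well defined, and $C_{j+1}$ is nonsingular. Furthermore,
\[
\|P_j-I\|\le(1+O(\omega))^j-1=O(m\omega).
\]
It follows that $s_j^*$ and $y_j^*$ are within relative distance $O(m\omega)$ of $\bar s_j$ and $\bar y_j$.

Set $\tilde s_j=Q(s_j^*;0)$, $\tilde y_j=Q(y_j^*;0)$ and $Z=Q(V_m\oplus I)$. Formula \eqref{eq:broyden} shows that $\widetilde B_j=Q(C_j\oplus\gamma I)Q^T$. The final rounding gives $\Lambda=T\Lambda_mT$ for a diagonal $T=I+O(u)$. Hence (a) and (b) hold with
\[
P=Q\big(P_mV_mTV_m^T\oplus I\big)Q^T.
\]
Part (c) follows from the facts about $Q$ and from $\|\widehat V-V_m\|=O(\varepsilon)$. The description of $\widehat B$ as a Broyden class matrix follows from Lemma 1. Each update uses at most three calls to $\mathrm{Sec}$ and a fixed number of matrix products, which gives the operation count. $\square$

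\medskip

The theorem does not require the recursion for the original data to be well defined. If a denominator vanishes, the algorithm returns the matrix for nearby data on which it does not. With no extended precision at all ($\eta=u$), the bound is still independent of the data, but it is proportional to $\sqrt u$. For BFGS we can say more.

\head{Corollary 1.} \textsl{Suppose that $\phi_j=0$ and $\|s_j\|\|y_j\|\le\chi|s_j^Ty_j|$ for all $j$. Take $\eta=u$, and omit the changes involving $\omega$ in Steps 1 and 3 of Algorithm 1. Then parts (a)--(c) of Theorem 2 hold with $\varepsilon=\chi(nl+ml^3)u$, provided this is sufficiently small.}

\head{Proof.} The pair $(e_1,x)$ in Step 3 is, up to scaling and an orthogonal change of basis, within relative distance $O((nl+ml^3)u)$ of $(s_j,y_j)$. Thus $c\ne0$ and $\|(1;h)\|\le2\chi$. In the proof of Lemma 4, take $B^*$ to be the matrix \eqref{eq:step2} itself. Its BFGS update is $c(1;h)(1;h)^T+(0\oplus M)$, which does not involve $b$ or $g$. The argument for Step 5 then gives a congruence with $\|P-I\|=O(l^3u\chi)$. The induction in Theorem 2 applies with this bound for each step. $\square$

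\medskip

In a limited-memory method, the oldest pair is discarded at each iteration. The proof of Theorem 2 allows the QR factorization to contain unused columns. We may therefore start a new factorization every $m$ iterations and append pairs to it for $2m$ iterations. One of the two active factorizations always contains the latest $m$ pairs. This gives $O(nm)$ operations on long vectors per iteration, with small matrices of order at most $4m$.

\section{Eigenvalues, linear systems and trust-region subproblems}

The representation \eqref{eq:main} supports the computations for which the compact representation is used.

\head{Theorem 3.} \textsl{Assume the hypotheses of Theorem 2. Let the vector $z\ne0$, the shift $\tau$ and the radius $\Delta>0$ be given in working precision.}
\begin{enumerate}
\item[(a)] \textsl{The ordered diagonal entries $\hat\lambda_i$ of $\Lambda\oplus\gamma I$ satisfy $\hat\lambda_i=(1+O(\varepsilon))\lambda_i(\widetilde B_m)$ for every $i$. They give the inertia of $\widetilde B_m$ exactly and its condition number with relative error $O(\varepsilon)$. They are all positive if $\gamma>0$, every $\phi_j$ is a nonnegative number, and $s_j^Ty_j\ge C\varepsilon\|s_j\|\|y_j\|$ for all $j$, where $C$ is an absolute constant.}
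\item[(b)] \textsl{If no $\hat\lambda_i$ equals $-\tau$, then $O(nl)$ working operations give a vector $\hat r$ with}
\[
\|\hat r-r\|=O(\varepsilon)\|r\|,\qquad(\widehat B+\tau I)r=\tilde z,\qquad\|\tilde z-z\|=O(\varepsilon)\|z\|.
\]
\textsl{If $\tau=0$, then $\hat r$ itself solves a Broyden class system with parameters $\phi_j$ whose pairs, initial matrix and right-hand side are within relative distance $O(\varepsilon)$ of the given ones.}
\item[(c)] \textsl{In $O(nl+lW)$ working operations one obtains a vector within relative distance $O(\varepsilon)$ of a global minimizer of}
\[
\tilde z^Tx+\tfrac12x^T\widehat Bx\quad\text{subject to}\quad\|x\|\le\widetilde\Delta,
\]
\textsl{for some $\tilde z$ and $\widetilde\Delta$ within relative distance $O(\varepsilon)$ of $z$ and $\Delta$.}
\end{enumerate}

\head{Proof.} (a) Ostrowski's theorem \cite[Theorem 4.5.9]{HJ} states that $\lambda_i(P^TXP)=\theta_i\lambda_i(X)$ for symmetric $X$ and nonsingular $P$, with $\theta_i$ between the extreme eigenvalues of $P^TP$. Apply it to \eqref{eq:main}. Under the additional hypotheses, $\tilde s_j^T\tilde y_j>0$. Each update is then a BFGS update that preserves positive definiteness, followed by the addition of a positive-semidefinite term.

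(b) Apply $Z^T$ to $z$, divide by the numbers $\hat\lambda_i+\tau$, and apply $Z$. The errors in the first two operations amount to a change $O(\varepsilon)\|z\|$ in $z$. The last operation contributes the error $\hat r-r$. For $\tau=0$, put $E=I+(r-\hat r)\hat r^T/\|\hat r\|^2$. Then $E\hat r=r$ and $\|E-I\|=O(\varepsilon)$, so
\[
(PE)^T\widetilde B_m(PE)\,\hat r=E^T\tilde z.
\]
By Lemma 1, this system has the required form.

(c) Compute $a=Z^Tz$, and index its entries in the order of the $\hat\lambda_i$, with $\hat\lambda_1$ least. Raise $a_1$ to $u\|a\|$, and let $\tilde z=Za$. Put $\tau_0=\max\{0,-\hat\lambda_1\}$ and
\[
x_i(t)=-\frac{a_i}{(\hat\lambda_i+\tau_0)+t}.
\]
For $t>0$, the matrix $\widehat B+(\tau_0+t)I$ is positive definite and $\tau_0+t>0$. Hence $Zx(t)$ is a global minimizer for the radius $\|x(t)\|$; see \cite{MS}. Each entry of $x(t)$ is computed with relative error $O(u)$, and its norm with relative error $O(nu)$. After the $n-l$ entries belonging to $\gamma$ have been grouped, the norm costs $O(l)$ operations.

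At $t_1=2\|a\|/\Delta$ the norm is less than $\Delta$. If $\hat\lambda_1<0$, it exceeds $\Delta$ at $t_0=|a_1|/(2\Delta)$. If $\hat\lambda_1>0$, take $t_0=u\hat\lambda_1$. Should the computed norm there be at most $\Delta$, then $\|x(0)\|\le(1+O(nu))\Delta$, and we return the unconstrained minimizer $Zx(0)$. In all other cases, bisect $[t_0,t_1]$ at geometric means. A relative change $O(u)$ in $t$ changes every entry of $x(t)$ by a relative amount $O(u)$. So $O(W)$ steps give $\|x(t)\|=(1+O(nu))\Delta$, and we return the computed $Zx(t)$. $\square$

\section{A numerical example}

The failure in Theorem 1 occurs with ordinary rounding and a memory of the size used in practice. The following example is verified by hand.

Take the ten pairs \eqref{eq:pairs} with $a=2^9$, $N=5$ and $0\le j\le9$, in any dimension $n\ge2$. Multiply $s_5$ and $y_5$ by $\rho=1+2^{-29}$. This changes neither $B_{10}$ nor the exact value of \eqref{eq:compact}. All data are IEEE double precision numbers. So are all entries of $K$, except for the two given by
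\[
s_5^Ts_5=s_5^Ty_5=\rho^2=1+2^{-28}+2^{-58}.
\]
Correct rounding replaces this number by $1+2^{-28}$. We are thus in the situation of Section 2 with $\theta=2^{-58}/\rho^2$, and $a^{2N-2}\theta\ge1$. By \eqref{eq:xiprime},
\[
\xi'_{10}=2^{-54}\xi'_7+1+2^{-18}+2^{-36}\in[-7.1,\,-2.1].
\]
By \eqref{eq:rayleigh}, the compact representation built from correctly rounded inner products has an eigenvalue below $-1/8$. The true matrix is positive definite and has norm at most $9/4$.

For these pairs, $s_j^Ty_j\ge\|s_j\|\|y_j\|/513$. By Theorem 3(a), Algorithm 2 returns only positive eigenvalues as soon as $513\,C\varepsilon\le1$. For the family \eqref{eq:pairs} with fixed $a$ and $n$, this requires a number of bits that grows like $\log m$. By Theorem 1, the compact representation can fail with a number of bits proportional to $m$.

\section{Conclusion}

Every matrix of the full Broyden class with $B_0=\gamma I$, $\gamma\ne0$, has a spectral representation that can be computed backward stably at a cost linear in $n$, using doubled precision only on small matrices. The bound is independent of the parameters, the signs of the curvatures and the conditioning of the intermediate matrices. The compact representation has no such bound in any fixed precision.

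These are backward error results, and the forward error still depends on the sensitivity of $B_m$ to its data. The algorithm stores $2m$ long vectors even when some updates have rank one. It has not been implemented or timed, and the constants have not been optimized. We do not know whether a backward error proportional to $u$ can be attained for the whole class in the standard model with working precision alone.

\begin{thebibliography}{99}

\bibitem{BEM} J. Brust, J. B. Erway and R. F. Marcia, \emph{On solving L-SR1 trust-region subproblems}, Comput. Optim. Appl. 66 (2017), 245--266.

\bibitem{BGZY} O. Burdakov, L. Gong, S. Zikrin and Y. Yuan, \emph{On efficiently combining limited-memory and trust-region techniques}, Math. Program. Comput. 9 (2017), 101--134.

\bibitem{BLN} R. H. Byrd, D. C. Liu and J. Nocedal, \emph{On the behavior of Broyden's class of quasi-Newton methods}, SIAM J. Optim. 2 (1992), 533--557.

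\bibitem{BNS} R. H. Byrd, J. Nocedal and R. B. Schnabel, \emph{Representations of quasi-Newton matrices and their use in limited memory methods}, Math. Program. 63 (1994), 129--156.

\bibitem{DEM} O. DeGuchy, J. B. Erway and R. F. Marcia, \emph{Compact representation of the full Broyden class of quasi-Newton updates}, Numer. Linear Algebra Appl. 25 (2018), e2186.

\bibitem{DGESVD} J. Demmel, M. Gu, S. Eisenstat, I. Slapni\v{c}ar, K. Veseli\'c and Z. Drma\v{c}, \emph{Computing the singular value decomposition with high relative accuracy}, Linear Algebra Appl. 299 (1999), 21--80.

\bibitem{EI} S. C. Eisenstat and I. C. F. Ipsen, \emph{Relative perturbation techniques for singular value problems}, SIAM J. Numer. Anal. 32 (1995), 1972--1988.

\bibitem{ET} H. Elzayyadi and J. M. Tabeart, \emph{The influence of the cluster point on rounding errors and sensitivity in the spectral limited-memory preconditioner}, arXiv:2609.27652 (2026).

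\bibitem{EJM} J. B. Erway, V. Jain and R. F. Marcia, \emph{Shifted L-BFGS systems}, Optim. Methods Softw. 29 (2014), 992--1004.

\bibitem{EM15} J. B. Erway and R. F. Marcia, \emph{On efficiently computing the eigenvalues of limited-memory quasi-Newton matrices}, SIAM J. Matrix Anal. Appl. 36 (2015), 1338--1359.

\bibitem{EM17} J. B. Erway and R. F. Marcia, \emph{On solving large-scale limited-memory quasi-Newton equations}, Linear Algebra Appl. 515 (2017), 196--225.

\bibitem{FP} R. Fletcher and M. J. D. Powell, \emph{On the modification of $LDL^T$ factorizations}, Math. Comp. 28 (1974), 1067--1087.

\bibitem{GM} P. E. Gill and W. Murray, \emph{Quasi-Newton methods for unconstrained optimization}, J. Inst. Math. Appl. 9 (1972), 91--108.

\bibitem{Gol} G. H. Golub, \emph{Some modified matrix eigenvalue problems}, SIAM Rev. 15 (1973), 318--334.

\bibitem{GE} M. Gu and S. C. Eisenstat, \emph{A stable and efficient algorithm for the rank-one modification of the symmetric eigenproblem}, SIAM J. Matrix Anal. Appl. 15 (1994), 1266--1276.

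\bibitem{Hig} N. J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.

\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{JSB} N. Jakov\v{c}evi\'c Stor, I. Slapni\v{c}ar and J. L. Barlow, \emph{Forward stable eigenvalue decomposition of rank-one modifications of diagonal matrices}, Linear Algebra Appl. 487 (2015), 301--315.

\bibitem{MS} J. J. Mor\'e and D. C. Sorensen, \emph{Computing a trust region step}, SIAM J. Sci. Statist. Comput. 4 (1983), 553--572.

\bibitem{Pow} M. J. D. Powell, \emph{Updating conjugate directions by the BFGS formula}, Math. Program. 38 (1987), 29--46.

\bibitem{ST} D. C. Sorensen and P. T. P. Tang, \emph{On the orthogonality of eigenvectors computed by divide-and-conquer techniques}, SIAM J. Numer. Anal. 28 (1991), 1752--1775.

\bibitem{Yip} E. L. Yip, \emph{A note on the stability of solving a rank-$p$ modification of a linear system by the Sherman--Morrison--Woodbury formula}, SIAM J. Sci. Statist. Comput. 7 (1986), 507--513.

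\end{thebibliography}

\end{document}
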